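\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\SB}{\textup{SB}}
\newcommand{\err}{\textup{err}}

\title[Strong Branching Is Local]{Strong Branching Is Local: Constant-Size Graph Neural Networks for Smoothed Mixed-Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

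\begin{abstract}
Graph neural networks (GNNs) are trained to imitate strong branching (SB) in the hope that one small network can replace two linear programs per variable, on problems of any size. Existing representation theorems for SB fix the problem size and give no bound on the network. This paper removes the dependence on the problem size in a smoothed model. We take an arbitrary well-scaled mixed-binary program and add Gaussian noise of variance $\sigma^2$ to its costs and right-hand sides. We construct one message-passing GNN, independent of the numbers of variables and constraints, that predicts the capped SB scores of every such program with mean error $\varepsilon$. In particular, the score vector can be approximated in linear time. Nothing is assumed about the girth, expansion, or randomness of the constraint matrix. For sparse packing, covering, and soft-constrained programs, the network has size polynomial in $1/\varepsilon$ and $e^{1/\sigma^2}$. We also prove that depth $e^{\Omega(1/\sigma^2)}$ is necessary, and that no fixed depth suffices if only the costs are perturbed. The main step is a locality theorem for the optimal solution of a smoothed linear program.
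\end{abstract}

\maketitle

\section{Introduction}

Mixed-integer linear programs (MILPs) are solved by branch-and-bound, which splits a problem on a fractional variable and bounds each part by a linear program (LP). The running time depends heavily on which variable is chosen.

\textbf{Strong branching (SB)} \cite{abcc} makes this choice by trying every candidate. It solves both child LPs and scores the candidate by the two increases in the objective. The decisions are usually good, but a problem with $n$ variables may require $2n$ LP solves for one decision.

\textbf{Learning to branch} replaces these solves by a prediction. In the approach of Gasse et al.\ \cite{gasse}, the predictor is a message-passing graph neural network (MP-GNN) on the variable--constraint graph. It runs in linear time, and the same weights are used on instances larger than those seen in training.

\textbf{The capacity of GNNs for SB} was studied by Chen, Liu, Chen, Wang, and Yin \cite{source}. They proved that MP-GNNs approximate SB scores on a class they call MP-tractable, that MP-GNNs fail on some other instances, and that second-order folklore GNNs always succeed. Their network is chosen after the distribution and a bound on the problem size, and they leave its complexity open. This complexity is what decides whether imitation saves any work. A network of bounded depth computes its node features from bounded neighborhoods, whereas changing one bound of an LP may move every coordinate of its solution. We therefore ask:
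\begin{equation}\label{question}
\begin{aligned}
&\textit{Can a single MP-GNN, of size independent of the MILP, approximate}\\
&\textit{the strong branching scores of MILPs of every size?}
\end{aligned}
\end{equation}

\medskip
\paragraph{\textbf{Related works and our contributions}}
Zhou, Wang, and Li \cite{zhou} showed that subgraph GNNs also represent SB. These run one network per candidate, and their experiments identify the resulting factor $n$ as the obstacle to practical use. For LPs, universal approximation was proved in \cite{chenlp}, and GNNs of polylogarithmic or constant depth are known for packing and covering problems \cite{li24,li25}, in line with distributed algorithms \cite{kmw}. The small networks approximate the objective value up to a relative error. This does not determine SB scores, which involve differences of order $1$ between values of order $n$. Smoothed analysis \cite{st} yields error bounds for first-order methods \cite{as}, with constants polynomial in the dimension. Locality of optimal solutions is known for particular random models, such as assignment and matching problems \cite{aldous,lamsen,kangliu}, and for decision networks with correlation decay \cite{ggw}. We are not aware of an earlier size-independent guarantee for SB. Our contributions are the following.
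\begin{itemize}
\item We answer \eqref{question} positively for all well-scaled mixed-binary programs with Gaussian noise on the costs and right-hand sides. The constraint matrix is not perturbed and may be chosen adversarially (Theorem~\ref{thm:main}).
\item For sparse packing, covering, and soft-constrained programs, we bound the size of the network by a polynomial in $1/\varepsilon$ and $e^{1/\sigma^2}$ (Theorem~\ref{thm:sparse}).
\item We prove that a dimension-free number of local iterations recovers the optimal \emph{solution} of a smoothed LP, with small mean error per coordinate (Theorem~\ref{thm:lp}).
\item We show that the exponential dependence on $1/\sigma^2$ is optimal, and that the noise on the right-hand sides cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries and problem setup}

We work with mixed-binary programs
\begin{equation}\label{eq:MILP}
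\min_{x\in[0,1]^n}\ c^\top x+\sum_{i=1}^m\ \sup_{y_i\in Y_i} y_i\,\big(b_i-(Ax)_i\big),\qquad x_j\in\bZ\ \text{ for } j\in I,
\end{equation}
where $A\in\bR^{m\times n}$ and each $Y_i$ is a closed interval that contains $0$ and has length at least $1$. The choices $Y_i=[0,\infty)$, $(-\infty,0]$, and $\bR$ give the usual constraints $(Ax)_i\ge b_i$, $(Ax)_i\le b_i$, and $(Ax)_i=b_i$. A bounded $Y_i$ gives a \emph{soft} constraint, which may be violated at a linear price. We write $(x^*,y^*)$ for a primal--dual optimal pair of the LP relaxation, and set $N=m+n$. Norms without a subscript are Euclidean or spectral.

\medskip
\paragraph{\textbf{Graph representation of MILP}}
As in \cite{gasse,source}, an instance $G$ is a bipartite graph. Constraint $i$ carries $b_i$ and the endpoints of $Y_i$. Variable $j$ carries $c_j$ and the indicator $\delta_I(j)$ of $j\in I$. Each nonzero $A_{ij}$ is an edge weight.

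\textbf{Message-passing GNNs} compute initial vectors $s_i^0,t_j^0$ from these features and, for $l=1,\dots,L$, set
\[
s_i^l=p^l\Big(s_i^{l-1},\sum_{j:A_{ij}\ne0}f^l(t_j^{l-1},A_{ij})\Big),\qquad
t_j^l=q^l\Big(t_j^{l-1},\sum_{i:A_{ij}\ne0}g^l(s_i^{l-1},A_{ij})\Big).
\]
The output is $F(G)_j=r\big(\sum_i s_i^L,\sum_{j'}t_{j'}^L,t_j^L\big)$. This is the architecture of \cite{source}. To measure its complexity we restrict the maps.

\begin{definition}[Elementary MP-GNNs]
An MP-GNN is elementary if each of its maps is a finite composition of real constants and the operations $+,\times,\min,\max$. Its size is the total number of operations and feature coordinates in these maps.
\end{definition}

Infinite endpoints of $Y_i$ will enter only through $\min$ and $\max$. A network of size $S$ has depth and width at most $S$, and is evaluated with $O(S(N+\textup{nnz}(A)))$ operations.

\textbf{Smoothed MILPs} are obtained from a fixed instance by perturbing $b$ and $c$ and discarding infeasible outcomes. Let $\calB$ be the convex set of right-hand sides for which the LP relaxation is feasible. We always assume that $\calB$ has nonempty interior, which holds when the hard equality rows are linearly independent.

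\begin{definition}[Smoothed MILP]
Let $0<\sigma\le1$, and fix $A$, $(Y_i)$, $I$, $\bar c\in\bR^n$, and $\bar b\in\calB$. The associated $\sigma$-smoothed MILP has $c\sim\calN(\bar c,\sigma^2\textup{Id})$ and, independently, $b\sim\calN(\bar b,\sigma^2\textup{Id})$ conditioned on $b\in\calB$.
\end{definition}

The pair $(x^*,y^*)$ of a smoothed MILP is almost surely unique (Lemma~\ref{lem:density}).

\section{Imitating strong branching at every problem size}

\paragraph{\textbf{Concepts for SB}}
Let $\Delta_j^0,\Delta_j^1\in[0,\infty]$ be the increases in the optimal value of the LP relaxation caused by fixing $x_j=0$ and $x_j=1$. A child may be infeasible, so we cap these increases.

\begin{definition}[Capped SB scores]
For $H\ge1$, set
\[
\SB^H(G)_j=\delta_I(j)\,\min\{\Delta_j^0,H\}\,\min\{\Delta_j^1,H\}.
\]
The error of a network $F$ on a random instance $G$ is $\err_H(F,G)=\frac1n\,\bE\|F(G)-\SB^H(G)\|_1$.
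\end{definition}

This is the product score of \cite{source} whenever both increases are at most $H$. It vanishes when $x_j^*$ is integral. Two observations guide our construction.

\medskip
\paragraph{\textbf{Observation I}}
SB scores can be read from LP solutions without subtracting objective values. Let $X_j(a)$ be the optimal value of the variable $x_j$ after $c_j$ is replaced by $c_j+a$. The envelope formula gives
\begin{equation}\label{eq:envelope}
\Delta_j^0=\int_0^\infty X_j(a)\,da,\qquad \Delta_j^1=\int_0^\infty\big(1-X_j(-a)\big)\,da .
\end{equation}

\medskip
\paragraph{\textbf{Observation II}}
If $x^*$ is close to a Lipschitz function of $c$, then many costs can be shifted at once with little interference, provided they form a small fraction of all costs. A constant number of runs can then probe all $n$ variables.

\medskip
\paragraph{\textbf{Remark: Other types of SB scores}}
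Our network estimates the two capped increases separately. The upper bounds therefore extend to any Lipschitz function of them, including the linear score.

\section{Main results}

\subsection{One MP-GNN can represent SB for smoothed MILPs of all sizes}

The noise level is meaningful only relative to the scale of the data. We fix the scale as follows.

\begin{assumption}\label{asp}
For a constant $D\ge1$, we have $\|A\|\le D$, $m\le Dn$, $\|\bar c\|_\infty\le D$, and $\bE\|y^*\|^2\le D^2N$.
\end{assumption}

The last condition says that a typical dual price is of order one. The matrix may be dense, and no condition number of $A$ or of its bases is involved.

\begin{theorem}\label{thm:main}
For any $D,H\ge1$, $\sigma\in(0,1]$, and $\varepsilon\in(0,\frac12]$, there is an elementary MP-GNN $F$, depending only on these four numbers, such that
\[
\err_H(F,G)\le\varepsilon
\]
for every $\sigma$-smoothed MILP $G$ that satisfies Assumption~\ref{asp}, whatever its numbers of variables and constraints. The network does not use the global sums in its output layer.
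\end{theorem}

The proof is in Appendix~\ref{app:main}. The network is explicit and deterministic, and it is not given the LP solution as an input. Smoothed instances are almost surely MP-tractable, so \cite{source} provides a network for each of these distributions separately. Theorem~\ref{thm:main} provides one network for all of them.

\subsection{Polynomial size suffices for sparse MILPs}

For the following classes, Assumption~\ref{asp} holds automatically and the dependence on $\varepsilon$ is polynomial.

\begin{definition}[Sparse MILPs]\label{def:sparse}
Let $d\ge2$. A smoothed MILP is $d$-sparse if each row of $A$ has between $1$ and $d$ nonzeros, each column has at most $d$, all nonzeros have magnitude in $[1/d,1]$, $\|\bar c\|_\infty\le d$, and one of the following holds:
\begin{enumerate}[(a)]
\item (covering) $A\ge0$ and $Y_i=[0,\infty)$ for all $i$;
\item (packing) $A\ge0$ and $Y_i=(-\infty,0]$ for all $i$;
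\item (soft constraints) $A$ has arbitrary signs and $Y_i\subset[-d,d]$ for all $i$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:sparse}
For each $d$ there is a constant $C_d$ with the following property. For any $H,\sigma,\varepsilon$ as above, there is an elementary MP-GNN $F$ of size at most $\big(He^{1/\sigma^2}/\varepsilon\big)^{C_d}$ such that $\err_H(F,G)\le\varepsilon$ for every $d$-sparse $\sigma$-smoothed MILP $G$.
\end{theorem}

The proof is in Appendix~\ref{app:sparse}.

\subsection{Optimal solutions of smoothed LPs are local}

Both theorems rest on the behavior of Algorithm~\ref{alg}, the classical projection method with Tikhonov regularization \cite{fp}. Each iteration is one round of message passing. Here $\Pi_K$ denotes projection onto $K$, and $Y=\prod_iY_i$.

\begin{algorithm}[htb]
\caption{Regularized primal--dual iteration}\label{alg}
\begin{algorithmic}[1]
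\Require LP data, a parameter $\eta\in(0,1]$, and an iteration count $L$.
\State Set $\lambda=\eta/(2D^2)$, $x^0=0$, $y^0=0$.
\For{$l=0,\dots,L-1$}
\State $x^{l+1}=\Pi_{[0,1]^n}\big(x^l-\lambda(c-A^\top y^l+\eta x^l)\big)$.
\State $y^{l+1}=\Pi_{Y}\big(y^l-\lambda(Ax^l-b+\eta y^l)\big)$.
\EndFor
\State \textbf{Output:} $P(c,b)=x^L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lp}
There is an absolute constant $C$ with the following property. Consider a $\sigma$-smoothed MILP that satisfies Assumption~\ref{asp}, and put $\xi=A^\top(b-\bar b)/\sigma$. Let $\alpha\in(0,\frac12]$, $\Gamma\ge1$, and
\[
0<\eta\le\Big(\frac{\alpha\sigma}{D}\Big)^{C}e^{-C(D^2/\sigma^2+\Gamma/\sigma)},\qquad L\ge\frac{4D^2}{\eta^2}\ln\frac{2D}{\alpha}.
\]
Then
\[
\bE\|P(c,b)-x^*\|_1\le 9\alpha N+\bE\,\#\{j:|\xi_j|>\Gamma\}.
\]
The last term is at most $D^2N/\Gamma^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lp}, and we outline it here. A nearly optimal point can be far from $x^*$ only along directions that the optimal basis matrix nearly annihilates. Such directions may well exist. However, the noise in $c$ confines them to a subspace whose dimension is a tiny fraction of $N$. The noise in $b$ then blocks any fixed long direction, except with probability $e^{-\Omega(N)}$, by placing some basic variable close to the bound that the direction would cross. A union bound over the subspace blocks all of them.

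Several ingredients are borrowed. We use Robinson's normal map \cite{robinson} and a change of variables conditioned on the optimal basis, as in smoothed analysis \cite{st}. Lemma~\ref{lem:margin} is of the same type as the isolation lemmas of \cite{bv}. Counting small singular values by a volume argument is inspired by \cite{luck}, and the blocking step adapts the finite-energy argument of percolation theory \cite{bk}. The conclusion is a form of what Aldous calls asymptotic essential uniqueness \cite{aldous}.

\subsection{MP-GNNs of bounded depth cannot do without the noise}

The next result allows arbitrary measurable message-passing maps and allows the global sums. Only the output map must be semialgebraic, as elementary maps and ReLU networks are.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\sigma_0,D_0>0$ such that the following hold for every MP-GNN $F$ with $L\ge1$ layers and a semialgebraic output map $r$.
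\begin{enumerate}[(a)]
\item If $\sigma\le\sigma_0$ and $L\le e^{c_0/\sigma^2}$, then $\err_1(F,G)\ge1/200$ for some $9$-sparse $\sigma$-smoothed MILP $G$.
\item For any $\sigma\in(0,1]$, there is a random MILP $G$ with fixed $b$ and $c\sim\calN(0,\sigma^2\textup{Id})$ such that $\err_1(F,G)\ge1/5$. It satisfies Assumption~\ref{asp} with $D=D_0$ for a suitable choice of $y^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:sparse}, part (a) shows that for $H=1$ and fixed $d\ge9$ and $\varepsilon<1/200$, the smallest adequate network has size $e^{\Theta(1/\sigma^2)}$ as $\sigma\to0$.

\subsection{Practical insights of our theoretical results}

\paragraph{\textbf{Complexity of approximating SB}}
For fixed $D,H,\sigma,\varepsilon$, Theorem~\ref{thm:main} approximates the whole score vector with $O(N+\textup{nnz}(A))$ operations. Thus, on smoothed instances and for this notion of error, the factor $n$ paid by SB and by subgraph GNNs is avoidable.

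\medskip
\paragraph{\textbf{Selecting a variable}}
A small mean error does not identify the highest score, but it does identify a good shortlist. Let $S$ and $S^*$ contain the $\lceil\beta n\rceil$ largest predicted and true scores, respectively. The true totals over $S$ and $S^*$ differ by at most $\|F(G)-\SB^H(G)\|_1$, so the average scores differ by at most $\varepsilon/\beta$ in expectation.

\medskip
\paragraph{\textbf{Accuracy on every variable}}
Taking $\varepsilon=\delta^2/n$ in Theorem~\ref{thm:sparse} and using Markov's inequality gives $\bP[\|F(G)-\SB^H(G)\|\le\delta]\ge1-\delta$. This is the type of guarantee in \cite{source}, now with a network of size polynomial in $n/\delta$ for fixed $d,H,\sigma$.

\section{Conclusion}

After Gaussian smoothing, most SB scores of a well-scaled MILP are essentially determined by a bounded neighborhood, and one MP-GNN computes them at every problem size. The result has limits. The constants are far too large for direct use, and in the generality of Theorem~\ref{thm:main} our bound is not polynomial in $1/\varepsilon$. Subproblems selected adaptively by a solver depend on the noise and are not covered. We make no claim about training, or about tree size, which score accuracy alone does not control \cite{chengbasu}. Finally, practical networks receive the LP solution as an input. Whether this removes the two obstructions in Theorem~\ref{thm:lower} is an interesting open question.

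\begin{thebibliography}{99}
\bibitem{aldous} D. Aldous, \emph{The $\zeta(2)$ limit in the random assignment problem}, Random Structures Algorithms 18 (2001).
\bibitem{as} I. Anagnostides and T. Sandholm, \emph{Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis}, arXiv:2410.21636.
\bibitem{abcc} D. Applegate, R. Bixby, V. Chv\'atal, and W. Cook, \emph{Finding cuts in the TSP}, DIMACS Technical Report 95-05 (1995).
\bibitem{bv} R. Beier and B. V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput. 35 (2006).
\bibitem{bk} R. Burton and M. Keane, \emph{Density and uniqueness in percolation}, Comm. Math. Phys. 121 (1989).
\bibitem{source} Z. Chen, J. Liu, X. Chen, X. Wang, and W. Yin, \emph{Rethinking the capacity of graph neural networks for branching strategy}, arXiv:2402.07099.
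\bibitem{chenlp} Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin, \emph{On representing linear programs by graph neural networks}, ICLR 2023.
\bibitem{chengbasu} H. Cheng and A. Basu, \emph{Theoretical challenges in learning for branch-and-cut}, arXiv:2601.23249.
\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
\bibitem{ggw} D. Gamarnik, D. Goldberg, and T. Weber, \emph{Correlation decay in random decision networks}, arXiv:0912.0338.
\bibitem{gasse} M. Gasse, D. Ch\'etelat, N. Ferroni, L. Charlin, and A. Lodi, \emph{Exact combinatorial optimization with graph convolutional neural networks}, NeurIPS 2019.
\bibitem{gj} P. Goldberg and M. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995).
\bibitem{kangliu} M. Kang and M. Liu, \emph{Uniqueness and locality of the ground state of the disordered monomer-dimer models on independently weighted unimodular Bienaym\'e--Galton--Watson trees}, arXiv:2603.19003.
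\bibitem{kmw} F. Kuhn, T. Moscibroda, and R. Wattenhofer, \emph{The price of being near-sighted}, SODA 2006.
\bibitem{lamsen} W.-K. Lam and A. Sen, \emph{Correlation decay for maximum weight matchings on sparse graphs}, arXiv:2511.18861.
\bibitem{li24} Q. Li, T. Ding, L. Yang, M. Ouyang, Q. Shi, and R. Sun, \emph{On the power of small-size graph neural networks for linear programming}, NeurIPS 2024.
\bibitem{li25} Q. Li, M. Ouyang, T. Ding, Y. Wang, Q. Shi, and R. Sun, \emph{Towards explaining the power of constant-depth graph neural networks for structured linear programming}, ICLR 2025.
\bibitem{luck} W. L\"uck, \emph{Approximating $L^2$-invariants by their finite-dimensional analogues}, Geom. Funct. Anal. 4 (1994).
\bibitem{robinson} S. Robinson, \emph{Normal maps induced by linear transformations}, Math. Oper. Res. 17 (1992).
\bibitem{st} D. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM 51 (2004).
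\bibitem{vc} V. Vapnik and A. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971).
\bibitem{zhou} J. Zhou, Y. Wang, and P. Li, \emph{Branching strategies based on subgraph GNNs: a study on theoretical promise versus practical reality}, arXiv:2512.09355.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

\subsection{The distribution of the optimal solution}

Write $z=(x,y)$ and
\[
K=\prod_{i=1}^NK_i=[0,1]^n\times Y,\qquad q=(c,-b),\qquad \bar q=(\bar c,-\bar b),\qquad M=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.
\]
The matrix $M$ is skew-symmetric and $\|M\|\le D$. We say that $z\in K$ \emph{solves} $q$ if $w=q+Mz$ satisfies
\begin{equation}\label{eq:kkt}
w_i(t-z_i)\ge0\qquad\text{for all } i \text{ and all } t\in K_i.
\end{equation}
The solutions are the primal--dual optimal pairs. They form a convex set, which is nonempty exactly when $b\in\calB$. With $u=z-w$, condition \eqref{eq:kkt} says $z=\Pi_K(u)$. Hence the affine map $z\mapsto u$ is a bijection from the solutions of $q$ onto $\Psi^{-1}(q)$, where
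\[
\Psi(u)=\Pi_K(u)-u-M\,\Pi_K(u).
\]

The finite endpoints of $K_i$ cut $\bR$ into at most three open intervals, each of length at least $1$. A \emph{cell} $\calC\subset\bR^N$ is a product of such intervals. Coordinate $i$ is \emph{free} in $\calC$ if its interval is the interior of $K_i$. The \emph{margin} $\mu_i$ is the distance from $u_i$ to the finite endpoints of $K_i$, with $\mu_i=\infty$ if there are none. For a free coordinate, $z_i=u_i$ and $w_i=0$. For any other coordinate, $z_i$ is an endpoint determined by $\calC$, and $|w_i|=\mu_i$.

On each cell $\Psi$ is affine. The $i$-th column of its Jacobian is $-Me_i$ if $i$ is free, and $-e_i$ otherwise. A cell is \emph{regular} if this Jacobian is invertible. The next two lemmas use only the bound $\|A\|\le D$ from Assumption~\ref{asp}.

\begin{lemma}\label{lem:density}
Almost surely $q$ has a unique solution, and the corresponding $u$ lies in a regular cell. On each regular cell, $u$ has a density $p(u)$ proportional to $\exp(-\|\Psi(u)-\bar q\|^2/2\sigma^2)$. Moreover, $\bE\|q-\bar q\|^2\le\sigma^2N$.
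\end{lemma}

\begin{proof}
The images under $\Psi$ of the cell boundaries and of the irregular cells are null sets, which $q$ avoids almost surely. The nonempty convex set $\Psi^{-1}(q)$ then lies in one regular cell, so it is a point. Every point in the range of $\Psi$ has $b\in\calB$. Thus the conditioning contributes only a constant factor, and the density follows by an affine change of variables.

Since $\calB$ is convex and contains $\bar b$, the conditioning truncates $\|b-\bar b\|$ from above on each ray from $\bar b$. Hence $\bE\|b-\bar b\|^2\le\sigma^2m$, which gives the last claim.
\end{proof}

In particular, $\bE\|\xi\|^2\le D^2N$. This proves the last sentence of Theorem~\ref{thm:lp}.

\begin{lemma}\label{lem:margin}
There are numbers $\gamma_i$, not depending on $\bar c$, such that $\sum_i\gamma_i\le6DN/\sigma$ and $\bP[\mu_i\le\tau]\le\gamma_i\tau$ for all $\tau>0$.
\end{lemma}

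\begin{proof}
Fix a regular cell and all coordinates except $u_i$. Since $u_i$ ranges over an interval of length at least $1$, we have $\sup p\le\int(p+|\partial_ip|)\,du_i$ on that interval. The part where $\mu_i\le\tau$ has length at most $2\tau$. Integrating over the other coordinates and summing over cells gives
\[
\bP[\mu_i\le\tau]\le2\tau\big(1+\bE|\partial_i\log p|\big).
\]
With $\zeta=q-\bar q$, the form of the Jacobian gives $|\partial_i\log p|\le(|\zeta_i|+|(M\zeta)_i|)/\sigma^2$. So we may take $\gamma_i=2+2\sigma^{-2}\,\bE(|\zeta_i|+|(M\zeta)_i|)$. The law of $\zeta$ does not depend on $\bar c$. By Cauchy--Schwarz and Lemma~\ref{lem:density}, $\sum_i\gamma_i\le2N+2(1+D)N/\sigma\le 6DN/\sigma$.
\end{proof}

We record two more facts. If $z$ solves $q$ and $z'$ solves $q'$, then \eqref{eq:kkt} and skew-symmetry give
\begin{equation}\label{eq:gap}
\sum_{i=1}^N\big(|w_i|+|w_i'|\big)\,|z_i-z_i'|=\langle w-w',z'-z\rangle=\langle q-q',z'-z\rangle .
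\end{equation}
Also, for $0<\gamma\le1$,
\begin{equation}\label{eq:count}
\sum_{i\le\gamma N}\binom Ni2^i\le\gamma^{-\gamma N}(1+2\gamma)^N\le e^{3\sqrt\gamma N}.
\end{equation}

\subsection{The optimal basis has few small singular values}

For a cell $\calC$, let $B_\calC$ be the matrix with a row $e_j^\top$ for each non-free primal coordinate $x_j$, and with the $i$-th row of $A$ for each free dual coordinate $y_i$. Let $k_\calC(s)$ be the largest dimension of a subspace of $\bR^n$ on which $\|B_\calC v\|\le s\|v\|$. If $u\in\calC$, then
\begin{equation}\label{eq:cone}
c=(c-A^\top y)+A^\top y=B_\calC^\top\pi+c_\calC ,
\end{equation}
where $\pi$ lists the non-free primal $w_j$ and the free $y_i$, and $c_\calC$ depends only on $\calC$. Let $\Omega_R$ be the event $\|z\|^2+\|c-A^\top y\|^2\le R^2N$. On this event $\|z\|,\|\pi\|\le R\sqrt N$. Assumption~\ref{asp} and Markov's inequality give
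\begin{equation}\label{eq:omega}
\bP[\Omega_R]\ge1-8D^4/R^2 .
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $\beta\in(0,\frac12]$, $R\ge1$, $\tau=\sigma\beta^3/(126D)$, and $s=\sigma\beta^2\tau^3/(5R)$. If $\calC$ is the cell containing $u$, then
\[
\bP\big[\Omega_R\text{ holds and }k_\calC(s)\ge\beta N\big]\le2\beta .
\]
\end{lemma}

\begin{proof}
Put $t=\tau^3$. Let $c'$ have the law of $c$, with $(c,c')$ jointly Gaussian, independent of $b$, and coordinatewise correlation $\sqrt{1-t^2}$. Then $\bE\|c-c'\|^2\le2\sigma^2t^2n$. Given $(b,c')$, the vector $c$ is Gaussian with covariance $\sigma^2t^2\textup{Id}$. Let $z'$ solve $(c',-b)$, and let $\calC'$ be its cell.

We first show that the two cells are close. The right side of \eqref{eq:gap} equals $\langle c-c',x'-x\rangle$ and has expectation at most $2tN$. Suppose that $\calC$ and $\calC'$ differ in coordinate $i$ and that both margins exceed $\tau$. Then $|z_i-z_i'|\ge\tau$ and $|w_i|+|w_i'|\ge\tau$, so the $i$-th term in \eqref{eq:gap} is at least $\tau^2$. By Lemma~\ref{lem:margin}, the expected number of differing coordinates is at most
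\[
12D\tau N/\sigma+2tN/\tau^2\le14D\tau N/\sigma=\beta^3N/9 .
\]
So, except with probability $\beta$, the cells differ in at most $\beta^2N/9$ coordinates. By \eqref{eq:count}, this leaves at most $e^{\beta N}$ candidates for $\calC$ once $(b,c')$ is given.

Let $k=\lceil\beta N\rceil$. Fix a candidate with $k_\calC(s)\ge k$, and a $k$-dimensional subspace $U$ on which $\|B_\calC v\|\le s\|v\|$. If $u\in\calC$ and $\Omega_R$ holds, then \eqref{eq:cone} gives $\|\Pi_U(c-c_\calC)\|\le sR\sqrt N$. The unit ball of $\bR^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence this event has conditional probability at most
\[
\Big(\frac{e\,s^2R^2N}{k\,\sigma^2t^2}\Big)^{k/2}\le\Big(\frac{e\beta^3}{25}\Big)^{k/2}\le\Big(\frac\beta e\Big)^k .
\]
The sum over all candidates is at most $\beta^k\le\beta$.
\end{proof}

\subsection{A fixed long direction is blocked}

Set $\kappa=\alpha\exp(-D^2/2\sigma^2-\Gamma/\sigma)$.

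\begin{lemma}\label{lem:block}
Fix a regular cell $\calC$, a set $S$ of its free primal coordinates, and signs $\epsilon_j\in\{\pm1\}$ for $j\in S$. Let $\calE$ be the set of $u\in\calC$ such that $x_j+\alpha\epsilon_j\in[0,1]$ for all $j\in S$, and $|\xi_j|\le\Gamma$ for at least $\alpha N$ indices $j\in S$. Then
\[
\bP[u\in\calE]\le e^{-\alpha\kappa N/2}\,\bP[u\in\calC].
\]
\end{lemma}

\begin{proof}
For $j\in S$ we have $u_j=x_j\in(0,1)$. Let $Z_j\subset(0,1)$ be the interval of length $\alpha$ on which $u_j+\alpha\epsilon_j\notin[0,1]$. For $S'\subset S$, let $\calC_{S'}$ be the set of $u\in\calC$ with $\{j\in S:u_j\in Z_j\}=S'$. These sets partition $\calC$.

Take $u\in\calE$ and replace each $u_j$, $j\in S'$, by an arbitrary point of $Z_j$. The result $\tilde u=u+(h,0)$ lies in $\calC_{S'}$. This move leaves $c$ unchanged and adds $Ah$ to $b$. Since $h$ is supported on $S'$ and $\|h\|_\infty\le1$, Lemma~\ref{lem:density} gives
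\[
\frac{p(\tilde u)}{p(u)}=\exp\Big(-\frac{\langle\xi,h\rangle}{\sigma}-\frac{\|Ah\|^2}{2\sigma^2}\Big)\ge\prod_{j\in S'}\phi_j(u),\qquad \phi_j(u)=e^{-D^2/2\sigma^2-|\xi_j|/\sigma},
\]
where $\xi$ is evaluated at $u$. Multiply by $p(u)$ and integrate over $u\in\calE$ and over the new coordinates. The old coordinates in $S'$ range over a set of volume at most $1$, so
\[
\bP[u\in\calC_{S'}]\ge\int_\calE p(u)\prod_{j\in S'}\alpha\phi_j(u)\,du .
\]
Summing over $S'\subset S$ yields
\[
\bP[u\in\calC]\ge\int_\calE p(u)\prod_{j\in S}\big(1+\alpha\phi_j(u)\big)\,du\ge(1+\kappa)^{\alpha N}\,\bP[u\in\calE].
\]
Finally, $1+\kappa\ge e^{\kappa/2}$ because $\kappa\le1$.
\end{proof}

\subsection{Completion of the proof}

\begin{lemma}\label{lem:alg}
Let $z$ solve $q$. The iterates $z^l$ of Algorithm~\ref{alg} converge to a point $z'$ that solves $q+\eta z'$. We have $\|z'\|\le\|z\|$ and $\|z^L-z'\|\le e^{-\eta^2L/4D^2}\|z\|$. Moreover, $P$ is $(2/\eta)$-Lipschitz in $c$.
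\end{lemma}

\begin{proof}
One iteration is the map $z^l\mapsto\Pi_K(z^l-\lambda(q+Mz^l+\eta z^l))$. By skew-symmetry,
\[
\|(1-\lambda\eta)v-\lambda Mv\|^2\le\big((1-\lambda\eta)^2+\lambda^2D^2\big)\|v\|^2\le(1-\lambda\eta)\|v\|^2 .
\]
So the map contracts by the factor $1-\lambda\eta/2$, and its fixed point $z'$ solves $q+\eta z'$. Equation \eqref{eq:gap} gives $\langle z',z-z'\rangle\ge0$, hence $\|z'\|\le\|z\|$. The convergence bound follows from $z^0=0$. The Lipschitz constant is at most $\lambda\sum_{l\ge0}(1-\lambda\eta/2)^l=2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Put $R^2=8D^4/\alpha$ and $\beta=(\alpha\kappa/40)^2$. Take $s$ from Lemma~\ref{lem:spectral}, and set
\[
\theta=\frac{s\beta}2,\qquad \tau_1=\frac{\alpha\beta\sigma}{12D},\qquad \eta_1=\frac{\beta\tau_1\theta}{2R^2}.
\]
The number $\eta_1$ is an absolute constant times a product of fixed positive powers of $\alpha,\sigma,1/D,\kappa$. So $\eta\le\eta_1$ if $C$ is large enough. Let $z'$ be as in Lemma~\ref{lem:alg}, and let $v=x'-x$.

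By \eqref{eq:omega} and Lemmas~\ref{lem:margin} and~\ref{lem:spectral}, the following all hold with probability at least $1-3\alpha$:
\begin{equation}\label{eq:good}
\Omega_R,\qquad k_\calC(s)<\beta N,\qquad \#\{i:\mu_i\le\tau_1\}\le\beta N/2 .
\end{equation}
Assume \eqref{eq:good} in the next three steps.

\medskip
\paragraph{\textbf{Step 1: The basis nearly annihilates $v$}}
The sum in \eqref{eq:gap} equals $\eta\langle z',z-z'\rangle\le\eta R^2N$. Let $E$ be the set of coordinates whose margin is at most $\tau_1$ or whose term in this sum exceeds $\tau_1\theta$. Then $|E|\le\beta N$.

A non-free primal coordinate $j\notin E$ has $|w_j|>\tau_1$, so $|v_j|\le\theta$. Now consider a free dual coordinate outside $E$, belonging to row $i$. Its entry of $w$ is zero, so its entry of $w'$ is $(Av)_i+\eta y_i'$. If that entry is nonzero, then $y_i'$ is an endpoint of $Y_i$ and $|y_i-y_i'|>\tau_1$. In either case $|(Av)_i+\eta y_i'|\le\theta$. Let $B$ be $B_\calC$ with the rows indexed by $E$ deleted. We have shown that
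\[
\|Bv\|\le(\theta+\eta R)\sqrt N\le s\beta\sqrt N .
\]

\medskip
\paragraph{\textbf{Step 2: The vector $v$ is close to a small net}}
Let $U$ be the span of the eigenvectors of $B^\top B$ with eigenvalue at most $s^2$. By Step 1, $v$ is within $\beta\sqrt N$ of $U$. Intersecting $U$ with the kernel of the deleted rows shows that $\dim U\le k_\calC(s)+|E|\le2\beta N$.

For each pair $(\calC,E)$, fix a $\beta\sqrt N$-net of the ball of radius $\sqrt N$ in $U$, with at most $(3/\beta)^{2\beta N}\le e^{4\sqrt\beta N}$ points. Since $\|v\|\le\sqrt N$, some net point $\hat v$ satisfies $\|v-\hat v\|\le2\beta\sqrt N$. The set $E'=\{j:|v_j-\hat v_j|>\alpha\}$ then has size at most $4\beta^2N/\alpha^2\le\beta N$.

\medskip
\paragraph{\textbf{Step 3: Union bound}}
Let $S$ be the set of free primal coordinates $j\notin E'$ with $|\hat v_j|>2\alpha$, and let $\epsilon_j$ be the sign of $\hat v_j$. For $j\in S$ we have $\epsilon_jv_j>\alpha$. Thus $x_j+\alpha\epsilon_j$ lies between $x_j$ and $x_j'$, and hence in $[0,1]$. Also, every $j\notin E\cup E'$ with $|v_j|>3\alpha$ is free by Step 1, and so belongs to $S$. Consequently, if
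\begin{equation}\label{eq:bad}
\#\{j:|v_j|>3\alpha,\ |\xi_j|\le\Gamma\}\ge2\alpha N,
\end{equation}
then at least $2\alpha N-2\beta N\ge\alpha N$ of these indices lie in $S$. In that case $u$ belongs to the set $\calE$ of Lemma~\ref{lem:block} for $(\calC,S,\epsilon)$.

For a given cell, $(S,\epsilon)$ is determined by $(E,\hat v,E')$. By \eqref{eq:count}, these triples come from a deterministic list of at most $e^{10\sqrt\beta N}=e^{\alpha\kappa N/4}$ possibilities. We sum Lemma~\ref{lem:block} over the list and then over cells. This shows that \eqref{eq:good} and \eqref{eq:bad} hold together with probability at most $e^{-\alpha\kappa N/4}$.

\medskip
\paragraph{\textbf{Step 4: The expected error}}
We always have $\|v\|_\infty\le1$. When \eqref{eq:bad} fails, $\|v\|_1\le5\alpha N+\#\{j:|\xi_j|>\Gamma\}$. Therefore
\[
\bE\|x'-x\|_1\le\big(8\alpha+e^{-\alpha\kappa N/4}\big)N+\bE\,\#\{j:|\xi_j|>\Gamma\}.
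\]
To remove the exponential term, apply this inequality to the disjoint union of $\ell$ independent copies of the instance. The union is again a smoothed MILP satisfying Assumption~\ref{asp}, and both expectations are multiplied by $\ell$. Divide by $\ell$ and let $\ell\to\infty$. Finally, Lemma~\ref{lem:alg} and the choice of $L$ give $\bE\|P-x'\|_1\le\sqrt N\,\frac{\alpha}{2D}\,\bE\|z\|\le\alpha N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first justify \eqref{eq:envelope}. Let $\varphi(t)$ be the optimal LP value subject to $x_j=t$. This is a polyhedral convex function on $[0,1]$, possibly taking the value $+\infty$. The function $g(a)=\min_t(\varphi(t)+at)$ is concave and piecewise linear, with slope $X_j(a)$ away from its breakpoints. In particular $X_j$ is nonincreasing, for any choice of minimizers. As $a\to\infty$, we have $g(a)\to\varphi(0)$ and $g(-a)+a\to\varphi(1)$. Subtracting $g(0)$ gives \eqref{eq:envelope}.

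\subsection{Probing all variables with a constant number of runs}

We group variables by the value of their cost. Let $Q$ and $1/\omega$ be positive integers. For integers $|k|\le Q/\omega$, define
\[
\psi_k(t)=\max\{0,\,1-|t/\omega-k|\},\qquad \chi_k(t)=\min\big\{1,\max\{0,\,2-|t/\omega-k|\}\big\}.
\]
The sum $\sum_k\psi_k$ is at most $1$ everywhere and equals $1$ on $[-Q,Q]$. The function $\chi_k$ equals $1$ on the support of $\psi_k$ and vanishes outside an interval of length $4\omega$. We apply $\chi_k$ coordinatewise, suppress the argument $b$ of $P$, and set
\begin{equation}\label{eq:probe}
\hat X_j(a)=\sum_k\psi_k(c_j)\,P_j\big(c+a\chi_k(c)\big).
\end{equation}

\begin{lemma}\label{lem:probe}
Let $W\ge1$ and $\delta\in(0,\frac12]$. Suppose that $P$ takes values in $[0,1]^n$, is $\Lambda$-Lipschitz in $c$ with $\Lambda\ge1$, and satisfies
\begin{equation}\label{eq:need}
\tfrac1n\,\bE\|P(c)-x^*\|_1\le\delta^2e^{-W^2/\sigma^2}.
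\end{equation}
Set $Q=\lceil D+\sigma\sqrt{2\ln(2/\delta)}\,\rceil$ and
\[
\rho=\tfrac13e^{-(Q+W+D+1)^2/2\sigma^2},\qquad \frac1\omega=\Big\lceil\frac1\sigma\Big(\frac{3Q}{\sigma\delta}\Big)^4\Big(\frac{32\Lambda^2W}{\rho}\Big)^2\Big\rceil .
\]
Then $\frac1n\sum_j\bE|\hat X_j(a)-X_j(a)|\le3\delta$ for every fixed $a\in[-W,W]$.
\end{lemma}

\begin{proof}
We first shift a single cost. The density of $c+ae_j$ with respect to the law of $c$ has second moment $e^{a^2/\sigma^2}$. Since $|P_j-x_j^*|\le1$, Cauchy--Schwarz gives
\[
\bE|P_j(c+ae_j)-X_j(a)|\le e^{W^2/2\sigma^2}\big(\bE|P_j(c)-x_j^*|\big)^{1/2}.
\]
By \eqref{eq:need} and concavity of the square root, the average over $j$ is at most $\delta$.

It remains to compare $\hat X_j(a)$ with $P_j(c+ae_j)$. Put $c^k=c+a\chi_k(c)$. Let $g_j(t)$ and $g_{jk}(t)$ be the values of $P_j$ at $c$ and at $c^k$, respectively, after the $j$-th coordinate is replaced by $t$. Both random functions are independent of $c_j$. Let
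\[
J=[-Q-W-1,\,Q+W+1],\qquad d_{jk}=\max_{t\in J}|g_j(t)-g_{jk}(t)|.
\]
If $\psi_k(c_j)>0$, then $c_j^k=c_j+a\in J$, so $|P_j(c^k)-P_j(c+ae_j)|\le d_{jk}$. We also have $\bP[|c_j|>Q]\le\delta$ and $\bE\psi_k(c_j)\le\omega/\sigma$. By independence,
\begin{equation}\label{eq:interference}
\bE|\hat X_j(a)-P_j(c+ae_j)|\le\delta+\frac\omega\sigma\sum_k\bE d_{jk}.
\end{equation}

The function $|g_j-g_{jk}|$ is $2\Lambda$-Lipschitz, so it is at least $d_{jk}/2$ on a subinterval of $J$ of length $d_{jk}/(4\Lambda)$. The density of $c_j$ is at least $\rho$ on $J$. Hence
\[
\bE d_{jk}^2\le\frac{8\Lambda}\rho\,\bE|g_j(c_j)-g_{jk}(c_j)|\le\frac{8\Lambda}{\rho}\Big(\bE|P_j(c)-P_j(c^k)|+\bP[\chi_k(c_j)\ne0]\Big).
\]
The last probability is at most $2\omega/\sigma$, and therefore $\bE\|c-c^k\|^2\le2W^2\omega n/\sigma$. Averaging over $j$, and using the Lipschitz bound and $\omega\le\sigma$, we get
\[
\frac1n\sum_j\bE d_{jk}^2\le\frac{8\Lambda}{\rho}\Big(\Lambda W\sqrt{\frac{2\omega}\sigma}+\frac{2\omega}\sigma\Big)\le\frac{32\Lambda^2W}{\rho}\sqrt{\frac\omega\sigma}.
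\]
There are at most $3Q/\omega$ values of $k$. So the average over $j$ of the last term in \eqref{eq:interference} is at most $(3Q/\sigma)(32\Lambda^2W/\rho)^{1/2}(\omega/\sigma)^{1/4}\le\delta$.
\end{proof}

\subsection{Construction of the network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\varepsilon'=\frac{\varepsilon}{8H^2},\qquad T=\Big\lceil\frac{12D^2H}{\sigma\varepsilon'}\Big\rceil,\qquad \nu=\frac1{\lceil1/\varepsilon'\rceil},\qquad \delta=\frac{\varepsilon'}{3T}.
\]
Choose $W\ge1$ such that, for every $j$,
\begin{equation}\label{eq:W}
\bP\big[X_j(\pm a)=X_j(\pm\min\{a,W\})\text{ for both signs and all }a\in[0,T]\big]\ge1-\varepsilon' .
\end{equation}
Put $\alpha=\delta^2e^{-W^2/\sigma^2}/(20D)$, and choose $\Gamma\ge1$ such that
\begin{equation}\label{eq:Gamma}
\bE\,\#\{j:|\xi_j|>\Gamma\}\le\alpha N .
\end{equation}
The values $W=T$ and $\Gamma=D/\sqrt\alpha$ always work, and we use them here. Smaller values are used in Appendix~\ref{app:sparse}.

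Take the largest $\eta$ and then the smallest $L$ allowed by Theorem~\ref{thm:lp}. Since $N\le2Dn$, that theorem gives \eqref{eq:need}. So Lemma~\ref{lem:probe} applies with $\Lambda=2/\eta$. With $a_l=\min\{l\nu,W\}$, define
\begin{gather*}
\hat\Delta_j^0=\nu\sum_{l=1}^{T/\nu}\hat X_j(a_l),\qquad \hat\Delta_j^1=\nu\sum_{l=1}^{T/\nu}\big(1-\hat X_j(-a_l)\big),\\
F(G)_j=\delta_I(j)\min\{\hat\Delta_j^0,H\}\min\{\hat\Delta_j^1,H\}.
\end{gather*}

\medskip
\paragraph{\textbf{Size of the network}}
Use one channel for each triple $(k,l,\pm)$. The initial layer computes the channel's cost $c_j\pm a_l\chi_k(c_j)$ at each variable. The next $L$ layers run Algorithm~\ref{alg} in all channels, with messages $A_{ij}x_j$ and $A_{ij}y_i$. The output layer evaluates \eqref{eq:probe} and $F(G)_j$ from the features of variable $j$ alone. This is an elementary MP-GNN of size
\begin{equation}\label{eq:size}
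O\big(L\cdot(Q/\omega)\cdot(T/\nu)\big),
\end{equation}
and all its parameters depend only on $D,H,\sigma,\varepsilon$.

\medskip
\paragraph{\textbf{Error of the network}}
We pass from $\min\{\Delta_j^0,H\}$ to $\min\{\hat\Delta_j^0,H\}$ in four steps. Each error is taken in expectation and averaged over $j$.
\begin{enumerate}[(i)]
\item Cut the integral in \eqref{eq:envelope} at $T$. By monotonicity, the capped value is unchanged if $X_j(T)=0$ or $X_j(T)\ge H/T$. Otherwise coordinate $j$ has margin less than $H/T$ in the smoothed instance with nominal cost $\bar c+Te_j$. By Lemma~\ref{lem:margin}, this has probability at most $\gamma_jH/T$. The average of these probabilities is at most $12D^2H/(\sigma T)\le\varepsilon'$, so the error is at most $H\varepsilon'$.
\item Replace the integral by $\nu\sum_lX_j(l\nu)$. Since $X_j$ is monotone with values in $[0,1]$, the error is at most $\nu\le\varepsilon'$.
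\item Replace $l\nu$ by $a_l$. By \eqref{eq:W}, the error is at most $H\varepsilon'$.
\item Replace $X_j$ by $\hat X_j$. By Lemma~\ref{lem:probe}, the error is at most $3\delta T=\varepsilon'$.
\end{enumerate}
The total is at most $4H\varepsilon'$. The same argument applies to $\Delta_j^1$, with $1-X_j(-a)$ in place of $X_j(a)$. All capped factors lie in $[0,H]$, so $\err_H(F,G)\le8H^2\varepsilon'=\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

We verify Assumption~\ref{asp}, \eqref{eq:W}, and \eqref{eq:Gamma} with
\[
D=2d^3,\qquad W=1+(d^2+1)\Big(d+\sigma\sqrt{2\ln(2d^2/\varepsilon')}\Big),\qquad \Gamma=d\sqrt{2\ln(4d/\alpha)} .
\]
The substitution $x\mapsto\mathbf 1-x$, followed by negating the rows, turns packing into covering and preserves all three conditions. So it suffices to treat covering and soft constraints.

\medskip
\paragraph{\textbf{Verification of Assumption~\ref{asp}}}
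Sparsity gives $\|A\|\le d$ and $m\le dn$. For soft constraints, $|y_i^*|\le d$. For covering, $\calB=\{b:b\le A\mathbf 1\}$, and almost surely $b_i<(A\mathbf 1)_i$ for all $i$. If $y_i^*>0$, then row $i$ is tight, so it contains a variable with $x_j^*<1$. By \eqref{eq:kkt}, $A_{ij}y_i^*\le(A^\top y^*)_j\le c_j$. Thus $y_i^*\le d\max_{j:A_{ij}\ne0}|c_j|$, and $\bE(y_i^*)^2\le d^3(d^2+1)\le D^2$.

\medskip
\paragraph{\textbf{Verification of \eqref{eq:W}}}
Let $m_j$ be the largest $|c_k|$ among $k=j$ and the variables sharing a row with $j$. There are at most $d^2$ such indices. So $m_j\le d+\sigma\sqrt{2\ln(2d^2/\varepsilon')}$ with probability at least $1-\varepsilon'$. Assume this, and let $a\ge W$.

For soft constraints, the penalty is $d^2$-Lipschitz in $x_j$ and $a>d^2+m_j$. Hence $X_j(a)=0$ and $X_j(-a)=1$.

For covering, $c_j-a<0$ gives $X_j(-a)=1$. We claim that $X_j(a)$ is the least feasible value of $x_j$, which does not depend on $a$. Suppose an optimal solution has a larger $x_j$. Then each tight row containing $j$ also contains some $k\ne j$ with $x_k<1$. Decrease $x_j$ by a small $t>0$, and for each such row increase one such $x_k$ by $dt$. This preserves feasibility and changes the cost by at most $(-a+(d^2+1)m_j)t<0$, a contradiction.

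\medskip
\paragraph{\textbf{Verification of \eqref{eq:Gamma}}}
For soft constraints, $b$ is not conditioned. For covering, each $b_i$ is conditioned separately on the event $b_i\le(A\mathbf 1)_i$, which has probability at least $1/2$ because $\bar b\in\calB$. In both cases $\bP[|b_i-\bar b_i|>\sigma t]\le4e^{-t^2/2}$. Hence $\bP[|\xi_j|>\Gamma]\le4d\,e^{-\Gamma^2/2d^2}=\alpha$.

\medskip
\paragraph{\textbf{Size of the network}}
Call a quantity \emph{moderate} if it is at most $(He^{1/\sigma^2}/\varepsilon)^{O_d(1)}$. The quantities $T$, $1/\nu$, and $1/\delta$ are moderate. So are $e^{W^2/\sigma^2}$ and $e^{Q^2/\sigma^2}$, and hence $1/\alpha$ and $1/\rho$. Next, $e^{\Gamma/\sigma}\le e^{\Gamma^2+1/\sigma^2}$ is moderate. It follows that $1/\eta$, $L$, and $1/\omega$ are moderate, and so is the size \eqref{eq:size}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that the global sums do not help on a union of many independent copies. We use two standard facts. The sections of a fixed semialgebraic set form a class of finite VC dimension \cite{gj}. For such a class, empirical classification errors on i.i.d.\ samples converge uniformly, in probability, to the true errors \cite{vc}.

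\begin{lemma}\label{lem:copies}
Let $G$ be a random instance of fixed size with a label $Z\in\{0,1\}$, and let $j$ be a uniformly random variable of $G$. Suppose that every function of $t_j^L$ mispredicts $Z$ with probability at least $p_0$. Run $F$ on the disjoint union of $\ell$ independent copies of $G$, and fix a threshold $\theta$. Then the expected fraction of variables $j$ at which $\mathbf 1[F_j>\theta]$ differs from the label of their copy is at least $p_0-o(1)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Pick one uniformly random variable from each copy. The resulting pairs $(t_j^L,Z)$ are i.i.d. Whatever the global sums $S,S'$ are, the network classifies these samples by a map of the form $t\mapsto\mathbf 1[r(S,S',t)>\theta]$. These maps form a class of finite VC dimension, and each has true error at least $p_0$. Uniform convergence gives the claim.
\end{proof}

In both constructions below, all variables are integer-constrained.

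\begin{proof}[Proof of Theorem~\ref{thm:lower} (a)]
Index variables and rows by $(t,v)$ with $0\le t<2L$ and $v\in(\bZ/2L\bZ)^3$, so that $m=n=(2L)^4$. Take $\bar c=0$ and $Y_i=[-1,1]$. The nominal soft equations are
\[
x_{0,v}=a,\qquad x_{t,v}-\frac18\sum_{e\in\{0,1\}^3}x_{t-1,v+e}=0\quad(t\ge1),
\]
where $a\in\{\frac14,\frac12\}$. This instance is $9$-sparse.

The entries of $A^{-1}$ between layers at distance $k$ are the $k$-step transition probabilities of the walk with uniform steps in $\{0,1\}^3$. They are at most $(k+1)^{-3/2}$, since $2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. So every row and column of $A^{-1}$ has squared norm at most $\sum_{k\ge0}(k+1)^{-3/2}<3$. Its diagonal entries are $1$, and its other entries lie in $[0,\frac18]$.

Let $x^\circ=A^{-1}b$ and $y^\circ=A^{-\top}c$. Their entries are Gaussian, with means $a$ and $0$ respectively, and variance at most $3\sigma^2$. For suitable $c_0$ and $\sigma_0$, a union bound shows that all entries are within $10^{-3}$ of their means with probability at least $0.99$. Assume this event.

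In terms of the residual $h=b-Ax$, the objective is $\langle y^\circ,b\rangle-\langle y^\circ,h\rangle+\|h\|_1$. Hence $x^*=x^\circ$, and the excess cost of $x$ lies between $0.999\|h\|_1$ and $1.001\|h\|_1$. Moving $x_j$ by $\tau$ requires $\|h\|_1\ge|\tau|$. Equality is attained by $x^\circ+\tau A^{-1}e_j$, which lies in $[0,1]^n$ for $\tau\in\{-x_j^\circ,1-x_j^\circ\}$. It follows that
\[
|\SB^1(G)_j-a(1-a)|\le0.002\qquad\text{for all }j.
\]

Now choose $a$ uniformly at random, and let $Z=\mathbf 1[a=\frac12]$. Variables in layers $t\ge L$ are at distance more than $L$ from the rows of layer $0$, so their features are independent of $Z$. Lemma~\ref{lem:copies} therefore applies with $p_0=\frac14$. Take $\theta=\frac7{32}$, the midpoint of $\frac3{16}$ and $\frac14$. On the union of the copies, the expected error is at least
\[
\big(\tfrac14-0.01-o(1)\big)\big(\tfrac1{32}-0.002\big),
\]
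which exceeds $1/200$ for large $\ell$. Some fixed choice of $a$ in each copy gives at least this error, and that choice defines a $9$-sparse smoothed MILP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (b)]
Place one variable at each vertex of the torus $(\bZ/k\bZ)^3$, so that $n=k^3$. Impose the hard constraints $x_v=x_{v'}$ for each edge and $x_v\le\frac12$ for each vertex. The feasible points of the relaxation are $t\mathbf 1$ with $0\le t\le\frac12$.

Let $\Sigma=\sum_vc_v$ and $Z=\mathbf 1[\Sigma<0]$. If $\Sigma>0$, then $x^*=0$ and all scores vanish. If $\Sigma\le-2$, then $\Delta_j^0=|\Sigma|/2\ge1$ and $\Delta_j^1=\infty$, so all scores equal $1$. Thus all scores equal $Z$ with probability $1-o(1)$ as $k\to\infty$. The feature $t_j^L$ depends on at most $(2L+1)^3$ costs, so every function of it mispredicts $Z$ with probability at least $\frac12-o(1)$. Lemma~\ref{lem:copies} with $\theta=\frac12$ gives error at least $\frac14-o(1)$, which exceeds $\frac15$ for large $k$ and $\ell$.

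It remains to check Assumption~\ref{asp}, which is preserved by disjoint unions. We have $m=4n$ and $\|A\|^2\le13$. Let $B$ be the edge--vertex incidence matrix. An optimal dual solution assigns $B(B^\top B)^+c$ to the edge rows and $\min\{\Sigma/n,0\}$ to each vertex row. Its expected squared norm is at most $1+\operatorname{tr}(B^\top B)^+$. The eigenvalue of $B^\top B$ at frequency $f\in\bZ^3\cap(-k/2,k/2]^3$ is $\sum_i4\sin^2(\pi f_i/k)\ge16\|f\|^2/k^2$. Hence $\operatorname{tr}(B^\top B)^+\le\sum_{f\ne0}k^2/(16\|f\|^2)=O(k^3)=O(n)$.
\end{proof}

\end{document}
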